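# A Sharp Threshold for Spurious Local Minima in Latent Variable Gaussian Graphical Model Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the global optimization landscape of the latent variable Gaussian graphical model (LVGGM), whose precision matrix is a sparse matrix minus a low-rank matrix. Fast estimators factorize the low-rank component, and their guarantees require an initial point close to the truth. We prove that, for suitable tuning parameters, every local minimizer of the factorized $\ell_1$ plus trace penalized likelihood is a global minimizer. The number of columns in the factor can equal the true rank. No incoherence constraint, irrepresentability condition or eigengap is needed. Consider $d$ variables, bounded rank and degree, the statistically optimal tuning, and a sparse component that is diagonally dominant or has a graph of polynomial growth. Then the landscape is benign for sample sizes $d\log d\lesssim n\lesssim d^2\log d$. The upper limit is sharp: beyond it, a model with four latent variables has a spurious local minimizer with constant error. As a consequence of the landscape theorem, alternating minimization converges to the global optimum from every initial point.

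## 1 Introduction

The zeros of the precision matrix of a Gaussian vector describe its conditional independence graph. If some variables are hidden, the precision matrix of the others has the form $\Omega^*=S^*-L^*$, with $S^*$ sparse and $L^*$ positive semidefinite of low rank. Chandrasekaran et al. (2012a) estimate both components by a convex program with an $\ell_1$ penalty and a trace penalty. To avoid full eigendecompositions, Xu et al. (2017) write the low-rank component as $ZZ^\top$ and apply alternating gradient descent under a sparsity constraint. Their analysis is confined to a small ball around the truth, which a separate algorithm must first locate.

Whether the nonconvex problem has bad local optima is an older question. Yuan (2012) and Lauritzen and Meinshausen (2012) reported good results with a rank constrained, $\ell_1$ penalized likelihood. In reply, Chandrasekaran et al. (2012b, Section 2.1) named local optima as a main drawback of that approach. They also suggested that in those experiments all local optima might be good models.

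The usual landscape theory does not apply here. The likelihood is constant along $(S+vv^\top,L+vv^\top)$, and for sparse $v$ this move preserves sparsity. A latent variable can therefore be spent on a few observed variables while a true factor is left out.

In this paper, we answer the question for the factorized form of the convex program. Let $\lambda$ and $\mu$ be the weights of the $\ell_1$ and trace penalties, and treat the rank, degree and condition number as constants.

* For diagonally dominant models and graphs of polynomial growth, every second-order critical point is globally optimal once $\lambda\gtrsim1/d$, $\mu\gtrsim\lambda$, and both penalties are small but dominate the noise. The theorem also covers every bounded-degree model, with $1/d$ replaced by $\mu^{-O(1)}/d$.
* For $\lambda\le c/d$, spurious local minimizers exist. Under the tuning $\lambda\asymp\sqrt{\log d/n}$, they are created by having more data.
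* For $\mu=0$, which is the objective discussed in the reply, they exist even at the population level.

Section 2 discusses earlier work. Section 3 describes the estimator and the algorithm, Section 4 states the results, and Section 5 concludes. All proofs are in the appendices.

**Notation** We write $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms. The entrywise $\ell_1$ and maximum norms are $\|\cdot\|_{1,1}$ and $\|\cdot\|_{\infty,\infty}$, and $\langle A,B\rangle=\operatorname{tr}(A^\top B)$. The $i$th row of $A$ is $A_i$, the submatrix with rows in $\mathcal I$ is $A_{\mathcal I}$, and the $r$th singular value is $\sigma_r(A)$.

## 2 Related Work

The convex estimator and its variants were analyzed by Chandrasekaran et al. (2012a), Agarwal et al. (2012), Meng et al. (2014), and Peng and Shen (2026). Those results describe the convex optimum, and say nothing about other critical points of a factorization.

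A rank-deficient second-order critical point of a factorized convex problem is globally optimal (Burer and Monteiro, 2003; Journée et al., 2010). Excluding spurious points of full rank usually requires restricted isometry or restricted strong convexity; see McRae and Zhang (2026) for the matrix Lasso. The flat directions described above rule out these properties.

The closest earlier result is the theorem of Ge et al. (2017) on robust PCA. It treats a noiseless squared loss, bounds the entries of the sparse component, and adds a regularizer that enforces incoherence. For robust PCA with the $\ell_1$ loss, Gong et al. (2026) study optimality at the true factors. Dagan et al. (2022) analyze the likelihood of Gaussian latent trees with known topology, and prove convergence of EM with one latent variable. To our knowledge, no global landscape theorem was available for the LVGGM likelihood with an unknown graph.

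Our proof uses several known ideas. Ge et al. (2016) extract incoherence from the first-order condition one row at a time, using their added regularizer. Our slowly varying weights come from the method of Combes and Thomas (1973). Our first counterexample starts from two low-rank matrices that differ only on the diagonal, a phenomenon known in factor analysis since Wilson and Worcester (1939).

## 3 The Proposed Estimator and Algorithm

### 3.1 Latent Variable GGMs

We observe $n$ independent samples from $N(0,\Sigma^*)$ in $\mathbb R^d$, $d\ge3$, with sample covariance $\widehat\Sigma$. By the Schur complement formula,
$$\Omega^*=(\Sigma^*)^{-1}=S^*-L^*,\qquad L^*\succeq0,\qquad \operatorname{rank}(L^*)\le r.$$
Here $r$ is any upper bound on the number of latent variables. Let $\mathcal S$ be the support of $S^*$, including the diagonal. Let $s^*=|\mathcal S|$, and let $D$ be the largest number of nonzero entries in a row of $S^*$.

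### 3.2 The Proposed Estimator

Let $f(\Theta)=\operatorname{tr}(\widehat\Sigma\Theta)-\log\det\Theta$. The convex estimator solves
$$F_{\rm cvx}=\min_{L\succeq0,\ S-L\succ0}\ f(S-L)+\lambda\|S\|_{1,1}+\mu\operatorname{tr}L.\tag{3.1}$$
We study its factorized form,
$$F(S,Z)=f(S-ZZ^\top)+\lambda\|S\|_{1,1}+\mu\|Z\|_F^2,\tag{3.2}$$
over symmetric $S$ and $Z\in\mathbb R^{d\times r}$ with $S-ZZ^\top\succ0$. For $\lambda>0$ and $\mu\ge0$, its sublevel sets are compact.

### 3.3 The Proposed Algorithm

**Algorithm 1** Alternating Minimization for LVGGM

1. **Input:** any $S^{(0)}\succ0$.
2. **for** $t=0,1,\dots$ **do**
3. Compute the top $r$ eigenpairs $(c_a,v_a)$ of $(S^{(t)})^{1/2}(\widehat\Sigma-\mu I)(S^{(t)})^{1/2}$.
4. Let $Z^{(t)}$ have columns $(1-1/\max\{c_a,1\})^{1/2}(S^{(t)})^{1/2}v_a$.
5. Let $S^{(t+1)}=\arg\min_SF(S,Z^{(t)})$.

Lines 3 and 4 are the classical update of factor analysis (Jöreskog, 1967). They minimize $F(S^{(t)},\cdot)$. Indeed, if $m_a$ are the eigenvalues of $S^{-1/2}ZZ^\top S^{-1/2}$, the trace inequality reduces the problem to minimizing $\sum_a[-c_am_a-\log(1-m_a)]$. Line 5 is a convex problem of graphical Lasso type.

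## 4 Main Theory

We begin with two assumptions.

**Assumption 4.1.** For some $\nu\ge1$, we have $\nu^{-1}I\preceq\Omega^*\preceq S^*\preceq\nu I$.

**Assumption 4.2** (Spikiness)**.** For some $\alpha^*\ge1$, we have $\|L^*\|_{\infty,\infty}\le\alpha^*/d$.

These are the assumptions of Xu et al. (2017). Since $\operatorname{tr}L^*\le\alpha^*$, the bound on $S^*$ follows from their bound on $\Omega^*$ after enlarging $\nu$.

**Definition 4.3.** A point $(S,Z)$ is *$\omega$-critical* if
$$\nabla_ZF(S,Z)=0,\qquad\nabla_Z^2F(S,Z)\succeq0,\qquad F(S,Z)\le\min_{S'}F(S',Z)+\omega.$$

Because $F$ is convex in $S$, every local minimizer is $0$-critical.

The next condition measures how far a perturbation spreads in the graph of $S^*$.

**Condition 4.4** (Locality with parameters $\kappa,K\ge1$)**.** For every $\mathcal I\subseteq[d]$ there is $w\in[0,\kappa]^d$ with $w_i\ge1$ on $\mathcal I$ and $\|w\|_1\le K|\mathcal I|+\mu^2d$, such that $A=\operatorname{diag}(w)$ satisfies
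$$S^*A+AS^*\succeq A/\kappa,\qquad S^*AS^*\preceq\kappa A,\qquad\sum_{j:(i,j)\in\mathcal S}w_j\le\kappa Dw_i\ \text{ for all }i.\tag{4.1}$$

Every model satisfies this condition with explicit parameters.

**Lemma 4.5.** Suppose Assumption 4.1 holds and $0<\mu<1$.

(a) Let $\gamma=1/(4\nu^2)$ and $p=8\nu^2\log D$. Condition 4.4 holds with $\kappa=4\nu^2$ and
$$K=\min\Big\{\mu^{-p},\ \max_i\sum_je^{-\gamma\operatorname{dist}(i,j)}\Big\},$$
where the distance is taken in the graph of $S^*$. In particular, $K=O(1)$ for chains, grids and other graphs of polynomial growth.

(b) Suppose $S^*$ is diagonally dominant, meaning $\sum_{j\ne i}|S^*_{ij}|\le(1-\rho)S^*_{ii}$ for all $i$ and some $\rho\in(0,1]$. Then Condition 4.4 holds with $\kappa=K=4\nu^2/\rho$, on any graph.

Put $\delta=C_0\nu\sqrt{\log d/n}$, where $C_0$ is the absolute constant in Lemma D.1. We now state the main result.

**Theorem 4.6.** Suppose Assumptions 4.1 and 4.2 and Condition 4.4 hold. There are $\eta,C>0$, with $1/\eta$ and $C$ bounded by a fixed polynomial in $\nu,\alpha^*,\kappa,r$, for which the following is true. Let
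$$\delta+K/d\le\eta\lambda,\qquad\delta\sqrt d+KD\lambda\le\eta\mu,\qquad\mu+\lambda\sqrt{dD}\le\eta.\tag{4.2}$$
Then, with probability at least $1-1/d$, every $\omega$-critical point with $\omega\le\eta^2\lambda^2$ has the following properties, where $L=ZZ^\top$.

(a) $F(S,Z)\le F_{\rm cvx}+C\sqrt\omega$. In particular, **every local minimizer of (3.2) is a global minimizer and solves (3.1).**

(b) $\operatorname{rank}(L)\le\operatorname{rank}(L^*)$, and
$$\|S-L-\Omega^*\|_2\le C\mu,\qquad\|S-L-\Omega^*\|_F\le C(\lambda\sqrt{s^*}+\mu).$$

(c) Suppose also that $\mu\le\lambda\sqrt d$, and that the projector $\Pi^*$ onto the range of $L^*$ has $\max_i\Pi^*_{ii}\le\alpha^*/d$. Then
$$\|L-L^*\|_F\le C\mu,\qquad\|S-S^*\|_F\le C(\lambda\sqrt{s^*}+\mu).$$

**Corollary 4.7.** Fix $\nu,\alpha^*,r,D$, and take $\lambda=C_1\sqrt{\log d/n}$ and $\mu=\lambda\sqrt d$. For large enough constants $C_1,C_2$, the conclusions of Theorem 4.6 hold in both of the following cases:

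(i) the model is arbitrary and $C_2d\log d\le n\le d^{1+1/(p+1)}$;

(ii) $\kappa,K=O(1)$ and $C_2d\log d\le n\le d^2\log d$.

The Frobenius error bounds are then $O(\sqrt{s^*\log d/n})$.

For bounded $r$, this is the optimal rate stated by Xu et al. (2017). Here it holds at every local minimizer, so no initialization step is needed.

**Theorem 4.8.** In the setting and on the event of Theorem 4.6, let $g_t=F(S^{(t)},Z^{(t)})-F_{\rm cvx}$. From every initial point, Algorithm 1 reaches $g_T\le\epsilon$ whenever
$$T\ge\frac{g_0}{\eta^2\lambda^2}+\frac{C^2}{\epsilon}.$$
If $\epsilon\le\eta^2\lambda^2$, this iterate also satisfies parts (b) and (c) of Theorem 4.6.

The next result shows that the requirement $\lambda\gtrsim1/d$ cannot be relaxed.

**Theorem 4.9.** There is an absolute constant $c>0$ with the following property. For every multiple $d\ge1/c$ of $8$, there is a model with
$$S^*=I,\qquad\operatorname{rank}(L^*)=r=4,\qquad c\le\sigma_4(L^*)\le\|L^*\|_2\le\tfrac12,\qquad\Pi^*_{ii}\le8/d,$$
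such that, whenever
$$\|\widehat\Sigma-\Sigma^*\|_{\infty,\infty}\le\lambda,\qquad0<\lambda\le c/d,\qquad0\le\mu\le c\lambda d,$$
the function $F$ has a local minimizer that is not global and has $\|ZZ^\top-L^*\|_F\ge c$.

**Remark 4.10.** Apply the tuning of Corollary 4.7 to this model, with $d$ large. With high probability, the landscape is benign for $C_2d\log d\le n\le d^2\log d$, and it has a spurious local minimizer for $n\ge C_3d^2\log d$. The transition is therefore located up to a constant factor.

The trace penalty cannot be dropped either.

**Proposition 4.11.** There is an absolute constant $c>0$ such that, for all large $d$, some diagonally dominant model with $\operatorname{rank}(L^*)=r=1$, $D=3$ and bounded $\nu,\alpha^*$ has the following property. If $\widehat\Sigma=\Sigma^*$, $\mu=0$ and $1/d\le\lambda\le c/\sqrt d$, then $F$ has a local minimizer that is not global and has $L^*Z=0$.

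## 5 Conclusions

For a wide range of tuning parameters, factorizing the convex LVGGM estimator creates no spurious local minima. For the models in Corollary 4.7(ii), the lower limit $\lambda\asymp1/d$ is sharp.

Three questions remain. Our dependence on $r$ is polynomial and not optimized. For strongly coupled models on expanders, we reach only $n\le d^{1+c}$. Finally, we prove convergence for alternating minimization, but not that EM or gradient descent avoids saddle points.

## A Proof of Main Theoretical Results

### A.1 Proof of Theorem 4.6

We work on the event of Lemma D.1, after which the argument is deterministic. Constants, including those hidden in $\lesssim$, are polynomial in $\nu,\alpha^*,\kappa,r$. They do not depend on $\eta$, which is chosen last.

Fix an $\omega$-critical point with $\omega\le\eta^2\lambda^2$, and write
$$\Theta=S-L,\qquad\Gamma=\Theta^{-1},\qquad G=\widehat\Sigma-\Gamma,\qquad W=\widehat\Sigma-\Sigma^*,$$
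$$E=S-S^*,\qquad\Delta=\Theta-\Omega^*=E+L^*-L.$$
We will repeatedly use
$$H:=G-W=\Sigma^*-\Gamma=\Sigma^*\Delta\Gamma=\Gamma\Delta\Sigma^*.$$

The gradient of $F$ in $Z$ is $2(\mu I-G)Z$. For unit vectors $v,a$ and $z=Za$, the second derivative in the direction $va^\top$ is
$$2v^\top(\mu I-G)v+2(v^\top\Gamma v)(z^\top\Gamma z)+2(v^\top\Gamma z)^2.\tag{A.1}$$
Hence
$$GZ=\mu Z,\qquad\lambda_{\max}(G)-\mu\le2\|\Gamma\|_2^2\,\sigma_r(Z)^2.\tag{A.2}$$

Let $Z^*\in\mathbb R^{d\times r}$ be a factor of $L^*$ that is closest to $Z$ in Frobenius norm, and set
$$Y=Z-Z^*,\qquad\tau=\|Y\|_F^2+\|\Delta\|_2+\mu.$$
We need four lemmas, which are proved in Appendix B.

**Lemma A.1.** There are numbers $\omega_{ij}\ge0$ with $\sum_{ij}\omega_{ij}\le\omega$ such that
$$H_{ij}E_{ij}\le-\tfrac\lambda2|E_{ij}|+2\lambda|E_{ij}|\mathbb 1\{(i,j)\in\mathcal S\}+\omega_{ij}.$$

**Lemma A.2.** The norms $\|\Theta\|_2$, $\|\Gamma\|_2$ and $\|\Delta\|_F$ are all $\lesssim1$.

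The third lemma is the key step. It holds however far the point is from the truth.

**Lemma A.3.** There is a constant $C_4$ such that, for every $\mathcal I\subseteq[d]$,
$$\|\Delta_{\mathcal I}\|_F^2+\lambda\|E_{\mathcal I}\|_{1,1}+\mu\|Y_{\mathcal I}\|_F^2\le C_4\eta\tau(\lambda|\mathcal I|+\mu).$$

**Lemma A.4.** Let $\bar Z,\bar Z^*\in\mathbb R^{d\times r}$ and $N=\bar Z^*\bar Z^{*\top}-\bar Z\bar Z^\top$. Suppose $\xi\ge\mu$, $\|\Delta-N\|_2\le\xi$ and $\|Z-\bar Z\|_2^2\le\xi$. Then $\|N\|_2\lesssim\xi$.

*Proof of Theorem 4.6.*

**Step 1: removing exceptional rows.** Let $\mathcal I=\{i:\|E_i\|_1>2C_4\eta\tau\}$, and let $\mathcal J$ be its complement. Lemma A.3 gives
$$\|\Delta_{\mathcal I}\|_F^2+\tfrac\lambda2\|E_{\mathcal I}\|_{1,1}+\mu\|Y_{\mathcal I}\|_F^2\le C_4\eta\mu\tau,\tag{A.3}$$
and so $|\mathcal I|\le\mu/\lambda$. By spikiness and (4.2), $\|Z^*_{\mathcal I}\|_F^2\le\alpha^*\mu/(\lambda d)\lesssim\eta\mu$. Together with (A.3), this gives $\|Z_{\mathcal I}\|_F^2\lesssim\eta\tau$.

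Obtain $\bar Z,\bar Z^*$ from $Z,Z^*$ by setting the rows in $\mathcal I$ to zero, and define $N$ as in Lemma A.4. The matrix $\Delta-N$ equals $E$ on $\mathcal J\times\mathcal J$ and equals $\Delta$ elsewhere. The spectral norm of a symmetric matrix is at most its largest absolute row sum, so $\|E_{\mathcal{JJ}}\|_2\le2C_4\eta\tau$. Since $\mu\le\tau$, it follows that
$$\|\Delta-N\|_2\le2C_4\eta\tau+\sqrt2\|\Delta_{\mathcal I}\|_F\lesssim\sqrt\eta\,\tau.\tag{A.4}$$

**Step 2: bounding $\tau$.** Lemma A.4 gives $\|N\|_2\lesssim\mu+\sqrt\eta\,\tau$. By Lemma D.2 and the choice of $Z^*$,
$$\|Y\|_F^2\le\|N\|_*+2\|Z_{\mathcal I}\|_F^2+2\|Z^*_{\mathcal I}\|_F^2\lesssim\|N\|_2+\eta\tau,$$
because $N$ has rank at most $2r$. Therefore $\tau\lesssim\mu+\sqrt\eta\,\tau$. For small $\eta$, we obtain
$$\tau\lesssim\mu,\qquad\|N\|_F\lesssim\mu,\qquad\|\Delta-N\|_2\lesssim\sqrt\eta\,\mu.\tag{A.5}$$

**Step 3: the optimality certificate.** Applying $1-1/x\le x-1$ to the eigenvalues of $\Sigma^{*1/2}\Theta\Sigma^{*1/2}$ gives $H\preceq\Sigma^*\Delta\Sigma^*$. Also $\|W\|_2\le\eta\mu$. For small $\eta$, (A.5) then yields
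$$G\preceq\Sigma^*\bar Z^*\bar Z^{*\top}\Sigma^*+\tfrac\mu2I.$$
So at most $\operatorname{rank}(L^*)\le r$ eigenvalues of $G$ are at least $\mu$. As $GZ=\mu Z$, this shows that $\operatorname{rank}(Z)\le\operatorname{rank}(L^*)$.

If $Z$ has rank $r$, its columns account for all those eigenvalues, and $G\preceq\mu I$. If $Z$ has smaller rank, (A.2) gives $G\preceq\mu I$ directly.

For $\omega=0$, we now have $-G\in\lambda\,\partial\|S\|_{1,1}$, $G\preceq\mu I$ and $(\mu I-G)L=0$. These are the optimality conditions for (3.1). In particular, a global minimizer $(\widehat S,\widehat Z)$ of $F$ attains $F_{\rm cvx}$.

For $\omega>0$, let $G_+$ be the matrix constructed in Appendix B.1. By (B.1), (B.2) and Lemma A.2, it satisfies
$$\|G_+\|_{\infty,\infty}\le\lambda,\qquad\langle G_+,S\rangle+\lambda\|S\|_{1,1}\le\omega,\qquad\|G-G_+\|_F\lesssim\sqrt\omega.$$
Convexity of $f$ and $\langle\mu I-G,\widehat Z\widehat Z^\top-L\rangle\ge0$ give
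$$F_{\rm cvx}-F(S,Z)\ge\langle G,\widehat S-S\rangle+\lambda\|\widehat S\|_{1,1}-\lambda\|S\|_{1,1}\ge-\omega-\|G-G_+\|_F\|\widehat S-S\|_F.$$
By Lemma A.2 and (A.5), both $S$ and $\widehat S$ are within constant Frobenius distance of $S^*$. This proves (a).

**Step 4: the error bounds.** The spectral bound in (b) follows from $\tau\lesssim\mu$. Lemma A.2 gives $\|H\|_F\lesssim\|\Delta\|_F$ and $\langle H,\Delta\rangle\gtrsim\|\Delta\|_F^2$.

Split $\Delta$ into $N$, the block $E_{\mathcal{JJ}}$, and the entries outside that block. Apply Lemma A.1 to the second part and (A.3) to the third. This gives
$$\|\Delta\|_F^2\lesssim\mu\|\Delta\|_F+\lambda\sqrt{s^*}\,(\|\Delta\|_F+\|N\|_F)+\omega,$$
which proves (b).

For (c), the bound on $\Pi^*_{ii}$ gives
$$\|E\Pi^*\|_F\le\sqrt r\|E_{\mathcal{JJ}}\|_2+2\sqrt{\alpha^*/d}\,\|E_{\mathcal I}\|_{1,1}\lesssim\mu+\frac{\mu^2}{\lambda\sqrt d}\lesssim\mu.$$
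Hence $\|(L-L^*)\Pi^*\|_F=\|(E-\Delta)\Pi^*\|_F\lesssim\mu$. The remaining block of $L-L^*$ is $(I-\Pi^*)YY^\top(I-\Pi^*)$, which has Frobenius norm at most $\tau$. This bounds $L-L^*$, and $E=\Delta+L-L^*$ bounds $E$. $\square$

### A.2 Proof of Corollary 4.7

In case (i), $\mu\ge C_1d^{-1/(2p+2)}$. Lemma 4.5 therefore gives $K\le d^{p/(2p+2)}\le\lambda d/C_1$. In case (ii), $\lambda d\ge C_1$ and $K=O(1)$.

In both cases, a large $C_1$ makes $\delta$ and $K/d$ at most $\eta\lambda/2$. Then $\delta\sqrt d\le\eta\mu/2$ and $KD\lambda\le\eta D\mu^2/2$. A large $C_2$ makes $\mu$ small enough for the rest of (4.2). Finally, $s^*\ge d$ implies $\mu\le\lambda\sqrt{s^*}$. $\square$

### A.3 Proof of Theorem 4.8

Let $\omega_t$ be the decrease of $F$ in Line 5. Then $(S^{(t)},Z^{(t)})$ is $\omega_t$-critical, and $0\le g_{t+1}\le g_t-\omega_t$.

At most $g_0/(\eta^2\lambda^2)$ iterations have $\omega_t>\eta^2\lambda^2$. In every other iteration, Theorem 4.6 gives $\omega_t\ge g_t^2/C^2$. Thus either $g_{t+1}=0$ or $1/g_{t+1}\ge1/g_t+1/C^2$. This proves the iteration bound. The last claim follows from $\omega_T\le g_T$. $\square$

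### A.4 Proof of Theorem 4.9

We start from an example of fixed size.

**Lemma A.5.** There are distinct positive semidefinite $8\times8$ matrices $M^*,M_0$ of rank $4$ such that $M_0$ is a strict local minimizer of $\|M-M^*\|_{1,1}$ among positive semidefinite matrices of rank at most $4$.

Scale both matrices so that $\|M^*\|_2=1/2$, and let $e_0=\|M_0-M^*\|_{1,1}$. By compactness, there are $\rho_0,e_1>0$ such that every positive semidefinite $M$ of rank at most $4$ satisfies
$$\|M-M^*\|_{1,1}\ge\begin{cases}e_0&\text{if }\|M-M_0\|_F\le\rho_0,\\e_0+e_1&\text{if }\|M-M_0\|_F=\rho_0.\end{cases}$$

Split $[d]$ into eight equal blocks. Let the columns of $B\in\mathbb R^{d\times8}$ be their indicator vectors, normalized to unit length. Set $L^*=BM^*B^\top$. Every $d\times d$ matrix $N$ satisfies $\|N\|_{1,1}\ge(d/8)\|B^\top NB\|_{1,1}$, with equality if $N$ is constant on blocks.

Take any feasible $(S,Z)$, and let $t=\|\Sigma^{*1/2}\Delta\Sigma^{*1/2}\|_F$. Since $\Sigma^*\succeq I$, we have $\|\Delta\|_{1,1}\le dt$. The inequality $x-1-\log x\ge(x-1)^2/(2\max\{1,x\})$ gives
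$$f(\Theta)-f(\Omega^*)\ge\frac{t^2}{2(1+t)}-\lambda dt.$$
Since $S=I+L-L^*+\Delta$ and $L_{ii}\ge0$, we also have
$$\|S\|_{1,1}\ge d+\|L-L^*\|_{1,1}-2\operatorname{tr}L^*-dt.$$
Put $F_0=f(\Omega^*)+\lambda d$. For $\lambda d\le1/8$, minimizing over $t$ yields
$$F(S,Z)\ge F_0+\frac{\lambda d}8\|B^\top LB-M^*\|_{1,1}-4\lambda-4(\lambda d)^2.\tag{A.6}$$

Consider the region $\|B^\top LB-M_0\|_F\le\rho_0$. It contains a point with $L=BM_0B^\top$ and $S=\Omega^*+L$, where
$$F\le F_0+\lambda de_0/8+\mu\operatorname{tr}M_0.$$
For small $c$, (A.6) shows that $F$ is strictly larger wherever $\|B^\top LB-M_0\|_F=\rho_0$. The minimum of $F$ over the region is therefore attained in its interior, and it is a local minimizer.

By (A.6) again, its value exceeds $F_0+\mu\operatorname{tr}L^*$, which is the value at the truth. Finally, $\|L-L^*\|_F\ge\|B^\top LB-M^*\|_F\ge e_0/8$. $\square$

### A.5 Proof of Proposition 4.11

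Let $\Omega^*$ be block diagonal, with blocks
$$\Omega_1=\tfrac54I_3-\tfrac14\mathbf 1\mathbf 1^\top,\qquad\Omega_2=I_{d-3}-\tfrac1{10}uu^\top,$$
where $u$ is the constant unit vector. The low-rank component is $uu^\top/10$ on the second block.

Let $(S_1,z_1)$ globally minimize the objective for the first block alone. Comparison with $z=\mathbf 1/2$ and $S=\frac54I_3$ shows that $\|S_1\|_{1,1}\le15/4$, and that $\Theta_1\to\Omega_1$ as $\lambda\to0$. Since $\|\Omega_1\|_{1,1}=9/2$, we get $\|z_1\|_1^2\ge3/4-o(1)$. Hence $z_1^\top\Gamma_1z_1\ge1/5-o(1)$.

On the second block take $z_2=0$. The off-diagonal covariances there are at most $\lambda$. The optimal sparse component is therefore $S_2=bI$, where $1/b=1+\lambda+1/(9(d-3))$. In particular, $G_2\preceq I/9$ and $\Gamma_2\succeq I$.

By (A.1), the Hessian in $z_2$ is positive definite at this point. The smooth part of $F$ is even in $(S_{12},z_2)$. So, at nearby points, it is at least its value at $(S_{12},z_2)=0$ minus $O(\|S_{12}\|_F^2)$. The penalty $2\lambda\|S_{12}\|_{1,1}$ dominates this loss. When $(S_{12},z_2)=0$, the objective splits into the two problems that we minimized. The point is thus a local minimizer.

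Put $x=10b/9$. The value at this point exceeds the value at the truth by at least $x-1-\log x-2\lambda^2d-5\lambda$. This is positive for small $c$. $\square$

## B Proof of Supporting Lemmas

### B.1 Proof of Lemma A.1

Let $S_+$ minimize $F(\cdot,Z)$, and let $\Gamma_+,G_+$ be the corresponding matrices. Then $\|G_+\|_{\infty,\infty}\le\lambda$ and $\langle G_+,S_+\rangle=-\lambda\|S_+\|_{1,1}$.

Let $x_a$ be the eigenvalues of $X=\Gamma_+^{1/2}\Theta\Gamma_+^{1/2}$, and set $\omega_{ij}=\lambda|S_{ij}|+(G_+)_{ij}S_{ij}\ge0$. Then
$$\sum_a(x_a-1-\log x_a)+\sum_{ij}\omega_{ij}=F(S,Z)-F(S_+,Z)\le\omega.\tag{B.1}$$
Near $x=1$, we have $(1/x-1)^2\le4(x-1-\log x)$. Since $\omega$ is small, it follows that
$$G_+-G=\Gamma_+^{1/2}(X^{-1}-I)\Gamma_+^{1/2},\qquad\|X^{-1}-I\|_F\le2\sqrt\omega,\qquad\Gamma_+\preceq2\Gamma.\tag{B.2}$$
The diagonal entries of $\Gamma_+$ are at most $\nu+\delta+\lambda\le3\nu$. Hence
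$$\|H-G_+\|_{\infty,\infty}\le\delta+6\nu\sqrt\omega\le\lambda/2.$$
Outside $\mathcal S$ we have $E_{ij}=S_{ij}$, so $H_{ij}E_{ij}\le\omega_{ij}-\lambda|E_{ij}|/2$. On $\mathcal S$, use $|H_{ij}|\le3\lambda/2$. $\square$

### B.2 Proof of Lemma A.2

Let $x_a$ be the eigenvalues of $\Sigma^{*1/2}\Theta\Sigma^{*1/2}$, and let $t^2=\sum_a(x_a-1)^2$. Then $\|\Delta\|_F\le\nu t$, and
$$J:=\langle H,\Delta\rangle=\sum_a(x_a+1/x_a-2)\ge\frac{t^2}{1+t}\ge t-1.$$
By (A.2), $\langle H,L\rangle\ge(\mu/2)\operatorname{tr}L$. Since $H\preceq\Sigma^*$, we have $\langle H,L^*\rangle\le\nu\alpha^*$. Lemma A.1 and $|L_{ij}|\le(L_{ii}+L_{jj})/2$ give
$$\langle H,E\rangle\le2\lambda\big(\sqrt{s^*}\|\Delta\|_F+D\operatorname{tr}L+D\operatorname{tr}L^*\big)+\omega.$$
For small $\eta$, (4.2) now yields $J\le t/2+3\nu\alpha^*$. Thus $J$ and $t$ are $\lesssim1$. Every $x_a$ and $1/x_a$ is at most $J+2$, which proves the lemma. $\square$

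### B.3 Proof of Lemma A.3

Take $w$ and $A$ from Condition 4.4, and put
$$a=\|A^{1/2}\Delta\|_F,\qquad h=\|A^{1/2}Y\|_F,\qquad y=\|Y\|_F,\qquad b^2=\alpha^*\|w\|_1/d.$$
Spikiness gives $\|A^{1/2}Z^*\|_F\le b$. We bound $\operatorname{tr}(AH\Delta)$ from both sides.

**Lower bound.** Let $\Psi=(S^*)^{-1}$. Multiplying the matrix inequalities in (4.1) by $\Psi$ on both sides gives
$$A\Psi+\Psi A\succeq\Psi A\Psi/\kappa\succeq A/\kappa^2.\tag{B.3}$$
The first inequality and Cauchy–Schwarz imply $\|A^{1/2}\Psi v\|_2\le2\kappa\|A^{1/2}v\|_2$ for every $v$.

Since $\Sigma^*=\Psi+\Psi L^*\Sigma^*$, we can write
$$H=\Psi\Delta\Gamma+\Psi Z^*\big(Z^{*\top}\Sigma^*\Delta\Gamma\big).$$
By Lemma A.2, the last factor has spectral norm $\lesssim\|\Delta\|_2$. Therefore
$$\|A^{1/2}H\|_F\lesssim a+b\|\Delta\|_2.\tag{B.4}$$
The matrix $\Delta\Gamma\Delta$ is positive semidefinite, so (B.3) gives
$$\operatorname{tr}(A\Psi\Delta\Gamma\Delta)=\tfrac12\langle A\Psi+\Psi A,\Delta\Gamma\Delta\rangle\gtrsim a^2.$$
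Consequently,
$$\operatorname{tr}(AH\Delta)\ge ca^2-Cab\|\Delta\|_2.\tag{B.5}$$

**Upper bound.** We use the decomposition $\Delta=E-YZ^{*\top}-ZY^\top$.

For the first term, note that
$$|E_{ij}|\le|\Delta_{ij}|+\|Y_i\|_2^2+\|Y_j\|_2^2+3\alpha^*/d.$$
By Cauchy–Schwarz and the last inequality in (4.1),
$$\sum_{(i,j)\in\mathcal S}w_i|E_{ij}|\le a\sqrt{D\|w\|_1}+(1+\kappa)Dh^2+3Db^2.$$
Lemma A.1 and $D\lambda\le\eta\mu$ then give, for small $\eta$,
$$\operatorname{tr}(AHE)\le-\frac\lambda2\sum_iw_i\|E_i\|_1+2\lambda a\sqrt{D\|w\|_1}+\frac\mu4h^2+\mu b^2+\kappa\omega.\tag{B.6}$$

For the second term, (B.4) gives
$$|\operatorname{tr}(AHYZ^{*\top})|\lesssim(a+b\|\Delta\|_2)\,yb.\tag{B.7}$$

For the third term, stationarity gives $HZ=(\mu I-W)(Z^*+Y)$. Lemma D.1 and (4.2) give
$$\|A^{1/2}WZ^*\|_F\le\delta\sqrt d\,b\le\mu b,\qquad\|A^{1/2}WY\|_F\le\sqrt\kappa\,\eta\mu y.$$
Hence
$$-\operatorname{tr}(AHZY^\top)\le-\mu h^2+\mu h(2b+\sqrt\kappa\,\eta y)\le-\frac\mu2h^2+C\mu(b^2+\eta^2y^2).\tag{B.8}$$

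**Combining the bounds.** Use (B.5)–(B.8), Young's inequality and $\|\Delta\|_2^2\lesssim\|\Delta\|_2$. We obtain
$$a^2+\lambda\sum_iw_i\|E_i\|_1+\mu h^2\lesssim(\tau/d+D\lambda^2)\|w\|_1+\eta^2\mu\tau+\omega.$$
By (4.2) and $\mu\le\tau$,
$$K(\tau/d+D\lambda^2)\le2\eta\lambda\tau,\qquad\mu^2d\,(\tau/d+D\lambda^2)\le2\eta\mu\tau,\qquad\omega\le\eta\mu\tau.$$
The lemma follows from $\|w\|_1\le K|\mathcal I|+\mu^2d$ and $w_i\ge1$ on $\mathcal I$. $\square$

### B.4 Proof of Lemma A.4

Set
$$X=\Sigma^{*1/2}\bar Z^*,\qquad V=\Sigma^{*1/2}\bar Z,\qquad\widetilde N=XX^\top-VV^\top,\qquad u=\|\widetilde N\|_2.$$
We derive a contradiction from $\xi\le\theta u$, where $\theta$ is a small constant. The other constants in this proof do not depend on $\theta$. Under this hypothesis, $u$ and $\|\Delta\|_2$ are comparable, and $u\lesssim1$.

**The dominant eigenvalue of $\widetilde N$ is positive.** Stationarity gives $\Delta\Sigma^*Z=\Theta(\mu I-W)Z$. It follows that
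$$N\Sigma^*\bar Z=\big[\Theta(\mu I-W)-(\Delta-N)\Sigma^*\big]\bar Z+\big[\Theta(\mu I-W)-\Delta\Sigma^*\big](Z-\bar Z).$$
Thus $\widetilde NV=B_1V+B_2$, where $\|B_1\|_2\lesssim\theta u$ and $\|B_2\|_2\lesssim\sqrt\theta\,u^{3/2}$.

Let $\Pi$ project onto the eigenvectors of $VV^\top$ with eigenvalues at least $\sqrt\theta\,u$, and let $\Pi^\perp=I-\Pi$. Multiplying by the correspondingly truncated pseudoinverse of $V$ gives
$$\|\widetilde N-\Pi^\perp\widetilde N\Pi^\perp\|_2\le2\|\widetilde N\Pi\|_2\lesssim\theta^{1/4}u.\tag{B.9}$$
Also $\Pi^\perp\widetilde N\Pi^\perp\succeq-\Pi^\perp VV^\top\Pi^\perp\succeq-\sqrt\theta\,uI$. So $\lambda_{\min}(\widetilde N)>-u$ for small $\theta$. Hence $\widetilde Nv=uv$ for some unit vector $v$.

**All singular values of $V$ are large.** The matrix $\Sigma^{*1/2}\Theta\Sigma^{*1/2}$ is within $\nu\theta u$ of $I+\widetilde N$ in spectral norm. It therefore has an eigenvalue of at least $1+u/2$, which implies $\lambda_{\max}(H)\gtrsim u$.

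Since $\|W\|_2\le\mu\le\theta u$, we get $\lambda_{\max}(G)-\mu\gtrsim u$. By (A.2), $\sigma_r(Z)^2\gtrsim u$. As $\|Z-\bar Z\|_2^2\le\theta u$, it follows that $\sigma_r(V)^2\ge cu$. For small $\theta$, the projector $\Pi$ thus has rank $r$.

**The contradiction.** Take $z$ in the range of $\Pi$ and $t\in\mathbb R$, and put $q=z+t\Pi^\perp v$. By (B.9),
$$\|X^\top q\|_2^2=q^\top(VV^\top+\widetilde N)q\ge cu\|z\|_2^2+ut^2-C\theta^{1/4}u(\|z\|_2^2+t^2).$$
For small $\theta$, this is positive unless $(z,t)=0$. The map $(z,t)\mapsto X^\top q$ is then a linear injection from dimension $r+1$ into $\mathbb R^r$, which is impossible. $\square$

### B.5 Proof of Lemma A.5

Let $Q=\operatorname{diag}(1,1,-1,-1)$. For $a=1,\dots,4$, let $u_a=(\cos(a\pi/4),\sin(a\pi/4))$, and set $t_a=(u_a,0,0)$ and $t_{a+4}=(0,0,u_a)$. Then $t_a^\top Qt_a$ equals $1$ for $a\le4$ and $-1$ for $a>4$. Moreover, $|t_a^\top Qt_b|<1$ for $a\ne b$.

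After a small generic perturbation and a rescaling, these properties still hold, together with two more:

* the vectors $t_1,\dots,t_4$ are linearly independent;
* the eight matrices $t_at_a^\top$ are linearly independent.

The second is generic because rank-one matrices span the ten-dimensional space of symmetric $4\times4$ matrices.

Let $T\in\mathbb R^{8\times4}$ have rows $t_a^\top$. Let $\Lambda=\operatorname{diag}(mI_4,-I_4)$, with $m$ large enough that $T^\top\Lambda T\succ0$. Define
$$M^*=\Lambda T(T^\top\Lambda T)^{-1}T^\top\Lambda,\qquad M_0=M^*-\Lambda.$$
Every vector can be written as $v=Tx+z$ with $T^\top\Lambda z=0$, and then $v^\top M_0v=-z^\top\Lambda z$. By Sylvester's law of inertia, this is positive for $z\ne0$. So $M_0\succeq0$, and its kernel is the range of $T$.

Let $M=M_0+R$ be positive semidefinite of rank at most $4$, with $R$ small. Its Schur complement with respect to the range of $M_0$ vanishes. Hence $T^\top RT=O(\|R\|_F^2)$.

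Write $R_{\rm off}$ for the off-diagonal part of $R$. Then
$$\sum_aR_{aa}t_at_a^\top=T^\top RT-T^\top R_{\rm off}T.$$
By linear independence, $\|R\|_F=O(\|R_{\rm off}\|_{1,1})$.

The matrix $TQT^\top$ has diagonal entries $\operatorname{sign}(\Lambda_{aa})$, and its other entries are at most $1-c$ in absolute value. Therefore
$$\|M^*-M\|_{1,1}\ge\langle TQT^\top,\Lambda-R\rangle+c\|R_{\rm off}\|_{1,1}\ge\|\Lambda\|_{1,1}+c'\|R\|_F-O(\|R\|_F^2).$$
This proves strict local minimality. $\square$

## C Proof of Additional Lemmas

### C.1 Proof of Lemma 4.5

**Part (a).** Let $q=\lceil(2/\gamma)\log(1/\mu)\rceil$, and define
$$\ell_j=\min\{\operatorname{dist}(j,\mathcal I),q\},\qquad w_j=e^{-\gamma\ell_j}.$$
The vertices with $\ell_j=q$ contribute at most $\mu^2d$ to $\|w\|_1$. A ball of radius $q-1$ has at most $D^{q-1}\le\mu^{-p}$ vertices. So the other vertices contribute at most $K|\mathcal I|$.

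With respect to the levels $\ell_j$, the matrix $S^*$ is block tridiagonal. Its block superdiagonal and block subdiagonal each have norm at most $\nu$. Hence $\widetilde S=A^{1/2}S^*A^{-1/2}$ satisfies
$$\|\widetilde S-S^*\|_2\le2\nu\sinh(\gamma/2)\le1/(2\nu).$$
This gives $\widetilde S+\widetilde S^\top\succeq I/\nu$ and $\|\widetilde S\|_2\le2\nu$, which imply the first two inequalities in (4.1). The third holds because adjacent weights differ by a factor of at most $e^\gamma\le2$.

**Part (b).** Let $T$ be the diagonal part of $S^*$. Let $N_{ij}=|S^*_{ij}|+\rho/(2\nu D)$ on the off-diagonal support of $S^*$, and let $N_{ij}=0$ elsewhere. The row sums of $T^{-1}N$ are at most $1-\rho/2$. Define
$$w=\sum_{k\ge0}(T^{-1}N)^k\mathbf 1_{\mathcal I}.$$
Then $\mathbf 1_{\mathcal I}\le w\le2/\rho$ and $(T-N)w=T\mathbf 1_{\mathcal I}\ge0$, entrywise. Summing the last identity over the coordinates gives $\|w\|_1\le2\nu^2|\mathcal I|/\rho$.

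For every $x$, the inequality $2|x_ix_j|\le x_i^2+x_j^2$ gives
$$x^\top(S^*A+AS^*)x\ge\sum_ix_i^2\Big[2T_{ii}w_i-\sum_jN_{ij}(w_i+w_j)\Big]\ge\frac\rho{2\nu}x^\top Ax.$$
By Cauchy–Schwarz and $Nw\le Tw$,
$$x^\top S^*AS^*x\le2\nu\sum_jx_j^2\sum_i|S^*_{ij}|w_i\le4\nu^2x^\top Ax.$$
Finally, $Nw\le Tw$ gives $\sum_{j:(i,j)\in\mathcal S}w_j\le(1+2\nu^2D/\rho)w_i$. $\square$

## D Auxiliary Lemmas

**Lemma D.1.** Suppose Assumptions 4.1 and 4.2 hold and $n\ge d$, which (4.2) implies. For a large enough absolute constant $C_0$, the following hold with probability at least $1-1/d$:
$$\|W\|_{\infty,\infty}\le\delta,\qquad\|W\|_2\le\delta\sqrt d,\qquad\max_i(WL^*W)_{ii}\le\alpha^*\delta^2.$$

*Proof.* For fixed unit vectors $u,v$, Bernstein's inequality (Vershynin, 2018, Section 2.8) gives
$$\mathbb P(|u^\top Wv|>\nu t)\le2e^{-cn\min\{t,t^2\}}.$$
A union bound over a $1/4$-net of the sphere gives the second claim. For the other two, take a union bound with $u$ a coordinate vector, and $v$ either a coordinate vector or a member of an eigenbasis $(v_a)$ of $L^*$. Then
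$$(WL^*W)_{ii}=\sum_a\sigma_a(L^*)(e_i^\top Wv_a)^2\le\delta^2\operatorname{tr}L^*\le\alpha^*\delta^2.\qquad\square$$

**Lemma D.2.** For $U,V\in\mathbb R^{d\times r}$, we have $\min_{O^\top O=I_r}\|U-VO\|_F^2\le\|UU^\top-VV^\top\|_*$.

*Proof.* Let $P=UU^\top$ and $Q=VV^\top$. The minimum equals $\operatorname{tr}P+\operatorname{tr}Q-2\|P^{1/2}Q^{1/2}\|_*$, which is at most $\|P^{1/2}-Q^{1/2}\|_F^2$. The inequality of Powers and Størmer (1970) bounds the last quantity by $\|P-Q\|_*$. $\square$
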